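# An Elementary Proof of the Optimal Rate of Iterative Sketching with Haar and Hadamard Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative Hessian sketch solves least-squares problems by drawing a new randomized preconditioner at each step. Lacotte, Liu, Dobriban and Pilanci found its optimal asymptotic rate for Haar embeddings, and obtained the same rate for the subsampled randomized Hadamard transform (SRHT). We give short proofs that use neither Stieltjes transforms nor free probability. The Haar rate comes from one $2\times2$ minor, and its optimality over all step sizes and momentum parameters comes from a one-step induction. The SRHT rate comes from a count of repeated indices and a three-term recurrence. The published SRHT statement needs a correction, because the sketched Hessian can be singular. We prove it on an event whose probability tends to one, for every initialization, and we show that momentum cannot improve it.

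## 1 Introduction

Sketching reduces the cost of a large linear algebra problem by multiplying the data by a random matrix with fewer rows. We consider its use for the least-squares problem

$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{f(x):=\tfrac12\|Ax-b\|^2\Big\},$$

where $A\in\mathbb R^{n\times d}$ has rank $d$. The iterative Hessian sketch (IHS) [15], with momentum, is the recursion

$$x_{t+1}=x_t-\mu_tH_t^{-1}\nabla f(x_t)+\beta_t(x_t-x_{t-1}),\qquad H_t:=A^\top S_t^\top S_tA,\tag{1}$$

started as usual from $x_{-1}=x_0$. The $m\times n$ sketches $S_t$ are *refreshed*, meaning independent and identically distributed. The step sizes $\mu_t$ and momentum parameters $\beta_t$ are deterministic real numbers.

Lacotte, Liu, Dobriban and Pilanci [11] determined the best rate of (1) for Haar sketches when $n,d,m$ grow proportionally, and transferred this rate to the SRHT. Their argument has three substantial inputs:

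- A fixed-point description of the limiting Haar spectrum [2, Theorem 4.11]. The inverse moments are extracted from it by differentiating a Stieltjes transform.
- A lower bound for momentum, taken from Lacotte and Pilanci [12]. The current version of that paper presents the case of constant momentum as its main technical contribution.
- The theory of asymptotically liberating sequences [1], which Dobriban and Liu [4] had applied to the SRHT.

Later work shortens parts of this route. Epperly and Webber [6] compute the first inverse Haar moment exactly from Wishart matrices. Kunisky [10] uses free probability to reduce the limiting spectrum of a product of two projections to the traces of centered alternating products, and he bounds these traces for Bernoulli samples of incoherent frames. Yang [18] uses the same products to prove an embedding theorem for a twice-randomized Hadamard transform. These results do not address momentum. Our aim is a complete proof that needs none of the three inputs.

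Throughout, $d/n\to\gamma$ and $m/n\to\xi$ with $0<\gamma<\xi<1$. We write $U$ for the $n\times d$ matrix of left singular vectors of $A$, and $\Delta_t:=U^\top A(x_t-x^*)$ for the error, so that $\|\Delta_t\|=\|A(x_t-x^*)\|$. The point $x_0$ may be deterministic or random. It is independent of the sketches, and $0<\mathbb E\|\Delta_0\|^2<\infty$. The operator norm is $\|\cdot\|_2$. We set

$$\theta_1:=\frac{1-\gamma}{\xi-\gamma},\qquad \theta_2:=\theta_1^2\Big(1+\frac{\gamma(1-\xi)}{(1-\gamma)(\xi-\gamma)}\Big)=\frac{(1-\gamma)(\gamma^2+\xi-2\gamma\xi)}{(\xi-\gamma)^3},\tag{2}$$

$$\rho_h:=1-\frac{\theta_1^2}{\theta_2}=\frac\gamma\xi\cdot\frac{\xi(1-\xi)}{\gamma^2+\xi-2\gamma\xi}.$$

### 1.1 Overview of the results and remaining questions

Section 3 treats the main theorem, [11, Theorem 3.1], including optimality over time-varying parameters. Its entire proof is in Appendices A.1 and A.2, and the only distributional formula it needs is for the moments of a scalar beta variable.

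Section 4 treats the SRHT counterpart, [11, Theorem 4.1]. That statement does not hold with unconditional expectations (Remark 4.4). We prove it for the unmodified algorithm, conditionally on an event of probability $1-o(1)$. In this form we also remove its assumption that the initial error is isotropic, and we obtain the optimality conjectured in [11].

As in [11], the lower bounds concern deterministic parameters. We do not treat parameters computed from the iterates, as in line search. We bound the smallest eigenvalue of the SRHT Gram matrix away from zero, but we do not determine its limit.

## 2 Technical Background

Let $C_t:=U^\top S_t^\top S_tU$, and let $C$ denote a generic copy. The matrix $R=U^\top A$ is invertible, with $H_t=R^\top C_tR$ and $\nabla f(x_t)=R^\top\Delta_t$. Hence (1) becomes

$$\Delta_{t+1}=\Delta_t-\mu_tC_t^{-1}\Delta_t+\beta_t(\Delta_t-\Delta_{t-1}).\tag{3}$$

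We use three standard facts. The Haar case needs only the first.

**Beta moments.** Let $r$ be the squared length of the projection of a uniform unit vector in $\mathbb R^p$ onto a fixed subspace of dimension $s$, where $5\le s<p$. Then $r\sim\mathrm{Beta}(s/2,(p-s)/2)$, so

$$\mathbb E\,r^{-1}=\frac{p-2}{s-2},\qquad \mathbb E\,r^{-2}=\frac{(p-2)(p-4)}{(s-2)(s-4)}.\tag{4}$$

**Bonami's inequality** [14, Theorem 9.21]. If $X$ is a polynomial of degree at most $k$ in independent uniform signs, then

$$\|X\|_{L^q}\le(q-1)^{k/2}\|X\|_{L^2}\qquad(q\ge2).\tag{5}$$

**Matrix Chernoff bound** [17, Theorem 1.1]. Let $X_i$ be independent positive semidefinite $r\times r$ matrices with $\|X_i\|_2\le\ell$ and $\sum_i\mathbb EX_i=\eta I$. Then

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le\eta/2\Big)\le r\,e^{-\eta/(8\ell)}.\tag{6}$$

## 3 Sketching with Haar matrices

A Haar sketch has orthonormal rows that span a uniformly random $m$-dimensional subspace of $\mathbb R^n$.

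**Theorem 3.1 (Optimal rate for Haar sketches).** *Run (1) with refreshed Haar sketches, and fix $t\ge1$.*

*(a) If all step sizes equal $\theta_1/\theta_2$ and all momentum parameters vanish, then*

$$\lim_{n\to\infty}\frac{\mathbb E\|\Delta_t\|^2}{\mathbb E\|\Delta_0\|^2}=\rho_h^t.$$

*(b) For arbitrary step sizes and momentum parameters, which may depend on $n$,*

$$\liminf_{n\to\infty}\frac{\mathbb E\|\Delta_t\|^2}{\mathbb E\|\Delta_0\|^2}\ge\rho_h^t.$$

*If the parameters do not depend on $n$, the ratio in (b) converges. In particular,*

$$\liminf_{t\to\infty}\Big(\lim_{n\to\infty}\frac{\mathbb E\|\Delta_t\|^2}{\mathbb E\|\Delta_0\|^2}\Big)^{1/t}\ge\rho_h.$$

The proof has two steps. The first computes two inverse moments at finite $n$, so no limit has to be exchanged with an expectation.

**Lemma 3.2 (Exact inverse moments of Haar sketches).** *If $d\ge2$ and $d+4\le m<n$, then $\mathbb E\,C^{-j}=\theta_{j,n}I$ for $j=1,2$, where*

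$$\theta_{1,n}=\frac{n-d-1}{m-d-1},\qquad\theta_{2,n}=\theta_{1,n}\Big(\frac{n-d-3}{m-d-3}+\frac{(d-1)(n-m)}{(m-d)(m-d-3)}\Big).$$

*In particular, $\theta_{j,n}\to\theta_j$.*

We claim no novelty for these values. The matrix $C$ has a matrix beta distribution, whose low moments are classical [8], and the first formula is also in [6, Proposition 5.6]. Appendix A.1 derives both from two Gram–Schmidt pivots and one change of basis. The independence of the pivots is classical [9; 13, Section 3.3]. Invariance and principal minors are also combined in [7] to compute moments of unitarily invariant matrices.

The second step applies to any sketch.

**Lemma 3.3 (Two inverse moments determine the optimal error).** *Suppose that the matrices $C_t$ in (3) are i.i.d., positive definite and independent of $\Delta_0$, and that*

$$\|\mathbb E\,C^{-j}-\theta_jI\|_2\to0\qquad(j=1,2).\tag{7}$$

*Then statements (a) and (b) of Theorem 3.1 hold.*

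Part (a) is the computation of [11, 12]. For (b), we avoid analyzing the momentum dynamics. Whatever the parameters, $\Delta_t$ lies in the affine space of random vectors obtained from $\Delta_0$ by adding deterministic multiples of the past search directions. One more direction can shrink the mean-square distance of this space from the origin by at most the factor $\rho_h+o(1)$. The details are in Appendix A.2.

## 4 Sketching with SRHT matrices

Let $n$ be a power of two, and let $W$ be the orthogonal Walsh–Hadamard matrix, whose entries are $\pm n^{-1/2}$. As in [4, 11], the SRHT is $S=BWDP$ with its zero rows deleted. Here $B$ is diagonal with i.i.d. Bernoulli$(m/n)$ entries, $D$ is diagonal with i.i.d. uniform signs, and $P$ is a uniform permutation matrix. The three are independent.

**Theorem 4.1 (Optimal rate for SRHT sketches).** *There is $\tau=\tau(\gamma,\xi)>0$ with the following property. Run (1) with refreshed SRHT sketches from any initialization, and fix $t\ge1$. Then the event*

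$$\mathcal E_t:=\{C_s\succeq\tau I\text{ for all }0\le s<t\}$$

*has probability tending to one, and statements (a) and (b) of Theorem 3.1 hold with $\mathbb E[\|\Delta_t\|^2\mid\mathcal E_t]$ in place of $\mathbb E\|\Delta_t\|^2$.*

The next lemma replaces the free probability in [11]. It controls the whole expected matrix, rather than its trace. This lets us treat one iteration at a time, from any starting point.

**Lemma 4.2 (Expected functions of an SRHT sketch).** *There is a probability measure $\nu$, depending only on $\gamma,\xi$ and compactly supported in $(0,4]$, such that $\int x^{-j}\,d\nu=\theta_j$ for $j=1,2$, and*

$$\Big\|\mathbb E\,\varphi(C)-\Big(\int\varphi\,d\nu\Big)I\Big\|_2\to0\qquad\text{for every continuous }\varphi:[0,4]\to\mathbb R.$$

The proof is in Appendix A.3. We take from Kunisky [10, Theorems 1.5 and 1.9] the idea of centering both projections and bounding their alternating products through entrywise estimates. We apply it to quadratic forms. A three-term recurrence then gives $\nu$ through a tridiagonal matrix, and $\theta_2$ through a geometric series. The measure $\nu$ is Wachter's law, whose tridiagonal form is known [5], but we do not need this identification.

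A limiting distribution does not rule out a few very small eigenvalues. The argument of [11] leaves this point untreated, and the next lemma settles it.

**Lemma 4.3 (Smallest eigenvalue of an SRHT sketch).** *There is $\tau=\tau(\gamma,\xi)>0$ such that $\mathbb P(C\succeq\tau I)\to1$.*

The proof, in Appendix B.2, reuses the estimates behind Lemma 4.2. It samples the rows in two rounds, a device familiar from random graphs. The second round is handled by row norms and (6), as in Tropp [16].

**Remark 4.4 (An exceptional event must be excluded).** With positive probability $B=0$, and then (1) is undefined. Neither using a pseudoinverse nor conditioning only on invertibility repairs the statement.

To see this, fix an outcome of $S$ with exactly $d$ rows $s_1,\dots,s_d$, and let $\omega_n>0$ be its probability. Take a unit vector $w$ orthogonal to these rows, and let $A=U$ have columns $\epsilon s_1+\sqrt{1-\epsilon^2}\,w,\ s_2,\dots,s_d$. On this outcome, $C=\operatorname{diag}(\epsilon^2,1,\dots,1)$. Under the assumption $\mathbb E\Delta_0\Delta_0^\top=I/d$ of [11], and with $\mu_0=\theta_1/\theta_2$, we get

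$$\mathbb E\|\Delta_1\|^2\ge\frac{\omega_n}{d}\Big(1-\frac{\mu_0}{\epsilon^2}\Big)^2.$$

This tends to infinity if $\epsilon=\epsilon_n$ decreases fast enough.

## References

[1] G. W. Anderson and B. Farrell. Asymptotically liberating sequences of random unitary matrices. *Advances in Mathematics*, 255:381–413, 2014.

[2] R. Couillet and M. Debbah. *Random Matrix Methods for Wireless Communications*. Cambridge University Press, 2011.

[3] M. Dereziński, Z. Liao, E. Dobriban and M. W. Mahoney. Sparse sketches with small inversion bias. arXiv:2011.10695, 2020.

[4] E. Dobriban and S. Liu. Asymptotics for sketching in least squares regression. *NeurIPS*, 2019.

[5] A. Dubbs and A. Edelman. Infinite random matrix theory, tridiagonal bordered Toeplitz matrices, and the moment problem. *Linear Algebra and its Applications*, 467, 2015.

[6] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

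[7] S. D. Howard and A. Pezeshki. A simple formula for the moments of unitarily invariant matrix distributions. 2022.

[8] Y. Konno. Exact moments of the multivariate F and beta distributions. *Journal of the Japan Statistical Society*, 18, 1988.

[9] A. M. Kshirsagar. The non-central multivariate beta distribution. *Annals of Mathematical Statistics*, 32, 1961.

[10] D. Kunisky. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543, 2023.

[11] J. Lacotte, S. Liu, E. Dobriban and M. Pilanci. Optimal iterative sketching with the subsampled randomized Hadamard transform. *NeurIPS*, 2020. arXiv:2002.00864.

[12] J. Lacotte and M. Pilanci. Faster least squares optimization. arXiv:1911.02675, 2019.

[13] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *Journal of Machine Learning Research*, 17, 2016.

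[16] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 3:115–126, 2011.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[18] Y. Yang. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.

## A Proofs of main theorems

### A.1 Inverse moments for the Haar sketch (Lemma 3.2)

By rotation invariance, we may fix the projection $\Pi=S^\top S$ and take the columns $u_1,\dots,u_d$ of $U$ to be a uniformly random orthonormal family. Then $C$ is the Gram matrix of $\Pi u_1,\dots,\Pi u_d$, and its law is invariant under orthogonal conjugation.

Let $r_j$ be the squared distance from $\Pi u_j$ to the span of $\Pi u_1,\dots,\Pi u_{j-1}$. Equivalently, $r_j$ is the squared length of the projection of $u_j$ onto

$$\operatorname{range}(\Pi)\cap\{u_1,\dots,u_{j-1}\}^\perp,$$

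which almost surely has dimension $m-j+1$. Given its predecessors, $u_j$ is uniform on the unit sphere of their orthogonal complement. So the $r_j$ are independent and satisfy (4) with $p=n-j+1$ and $s=m-j+1$.

The leading $j\times j$ minor of $C$ is $r_1\cdots r_j$. Write $\begin{pmatrix}x&y\\y&z\end{pmatrix}$ for the bottom-right $2\times2$ block of $C^{-1}$. The formula for minors of an inverse gives

$$z=\frac1{r_d},\qquad xz-y^2=\frac1{r_{d-1}r_d}.$$

Therefore

$$\mathbb Ez=\theta_{1,n},\qquad\mathbb Ez^2=\theta_{1,n}\frac{n-d-3}{m-d-3},\qquad\mathbb E(xz-y^2)=\theta_{1,n}\frac{n-d}{m-d}.$$

By invariance, $x$ has the law of $z$. Passing to the basis $(e_{d-1}\pm e_d)/\sqrt2$ shows that $y$ has the law of $(x-z)/2$. Thus $2\mathbb Ey^2=\mathbb Ez^2-\mathbb E\,xz$, that is,

$$\mathbb Ey^2=\tfrac13\big(\mathbb Ez^2-\mathbb E(xz-y^2)\big)=\theta_{1,n}\frac{n-m}{(m-d)(m-d-3)}.$$

Invariance also makes $\mathbb EC^{-1}$ and $\mathbb EC^{-2}$ multiples of the identity. Their last diagonal entries are $\mathbb Ez=\theta_{1,n}$ and $\mathbb Ez^2+(d-1)\mathbb Ey^2=\theta_{2,n}$. ∎

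### A.2 Proof of Lemma 3.3 and Theorem 3.1

For $x,y\in\mathbb R^d$, put

$$Q(x,y):=\|x-\theta_1y\|^2+(\theta_2-\theta_1^2)\|y\|^2.$$

Expanding the square and using (7), we see that $\mathbb E\|x-C^{-1}y\|^2$ differs from $Q(x,y)$ by $o(1)(\|x\|^2+\|y\|^2)$, uniformly in $x,y$. Since $\theta_2>\theta_1^2$, the form $Q$ dominates a fixed positive multiple of $\|x\|^2+\|y\|^2$. So there is $\varepsilon_n\to0$ such that, for all $x,y$,

$$(1-\varepsilon_n)Q(x,y)\le\mathbb E\|x-C^{-1}y\|^2\le(1+\varepsilon_n)Q(x,y).\tag{8}$$

Take $n$ large enough that $\varepsilon_n<1$. The quadratic

$$g(\mu):=(1-\mu\theta_1)^2+\mu^2(\theta_2-\theta_1^2)$$

has minimum $\rho_h$, attained at $\mu=\theta_1/\theta_2$.

**Part (a).** We have $Q(x,\mu x)=g(\mu)\|x\|^2$. By (8) and independence, each step multiplies $\mathbb E\|\Delta_t\|^2$ by a factor between $(1-\varepsilon_n)\rho_h$ and $(1+\varepsilon_n)\rho_h$.

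**Part (b).** Fix any parameters. Define an affine space of square-integrable random vectors, and its squared distance from the origin, by

$$\mathcal A_t:=\Big\{\Delta_0+\sum_{s=0}^{t-1}\alpha_sC_s^{-1}\Delta_s:\ \alpha_s\in\mathbb R\text{ deterministic}\Big\},\qquad\delta_t:=\inf_{X\in\mathcal A_t}\mathbb E\|X\|^2.$$

Induction on (3) gives $\Delta_t\in\mathcal A_t$. For $X\in\mathcal A_t$ and any real $\kappa$,

$$\mathbb E\|X-\kappa\Delta_t\|^2\ge(1-\kappa)^2\delta_t.$$

This is trivial for $\kappa=1$, and otherwise it holds because $(X-\kappa\Delta_t)/(1-\kappa)\in\mathcal A_t$.

Every element of $\mathcal A_{t+1}$ has the form $X-\mu C_t^{-1}\Delta_t$ with $X\in\mathcal A_t$ and $\mu\in\mathbb R$. The pair $(X,\Delta_t)$ is independent of $C_t$, so (8) gives

$$\begin{aligned}\mathbb E\|X-\mu C_t^{-1}\Delta_t\|^2&\ge(1-\varepsilon_n)\Big(\mathbb E\|X-\mu\theta_1\Delta_t\|^2+\mu^2(\theta_2-\theta_1^2)\,\mathbb E\|\Delta_t\|^2\Big)\\&\ge(1-\varepsilon_n)\,g(\mu)\,\delta_t.\end{aligned}$$

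Hence $\delta_{t+1}\ge(1-\varepsilon_n)\rho_h\delta_t$, and

$$\mathbb E\|\Delta_t\|^2\ge\delta_t\ge(1-\varepsilon_n)^t\rho_h^t\,\mathbb E\|\Delta_0\|^2.$$

This proves Lemma 3.3.

For Haar sketches, Lemma 3.2 gives (7), and hence (a) and (b). Finally, expanding (3) shows by induction that $\mathbb E\|\Delta_t\|^2$ and $\mathbb E\langle\Delta_t,\Delta_{t-1}\rangle$ equal $\mathbb E\|\Delta_0\|^2$ times fixed polynomials in $\theta_{1,n}$, $\theta_{2,n}$ and the parameters. So the ratio in (b) converges when the parameters do not depend on $n$. This proves Theorem 3.1. ∎

### A.3 Inverse moments for the SRHT (Lemma 4.2)

Write $\gamma_n=d/n$ and $\xi_n=m/n$, and take $n$ large enough that $\gamma_n<\xi_n<1$. Nothing below requires $m$ to be an integer. Set

$$V:=WDPU,\qquad K:=VV^\top-\gamma_nI,\qquad Z:=B-\xi_nI,\qquad T_l:=Z(KZ)^{l-1}\quad(l\ge1).$$

Then $V^\top V=I$ and $C=V^\top BV$. We need one probabilistic estimate, proved in Appendix B.1.

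**Lemma A.1 (Alternating products are small).** *Let $u$ be either $Vy$ for a fixed unit vector $y$, or a column $Ke_i$ of $K$. Then, for all $l\ge1$,*

$$\|u^\top T_lu\|_{L^4}\le(24l)^{3l}\,n^{-1/2}.$$

**The recurrence.** Put $a:=\xi_n(1-\gamma_n)$ and $c:=\gamma_n(1-\xi_n)$, so that $a-c=\xi_n-\gamma_n>0$. Let $G_0:=I/(1-\gamma_n)$ and $G_l:=V^\top T_lV$ for $l\ge1$. Then $G_1=C-\xi_nI$. From $B^2=B$ and $V^\top K=(1-\gamma_n)V^\top$ we get

$$Z^2=(1-2\xi_n)Z+\xi_n(1-\xi_n)I,\qquad V^\top(KZ)^{l-1}V=(1-\gamma_n)G_{l-1}.$$

Hence, for $l\ge1$,

$$(C-\xi_nI)G_l=V^\top Z(K+\gamma_nI)T_lV=G_{l+1}+\gamma_n(1-2\xi_n)G_l+ac\,G_{l-1}.$$

Normalize by $R_0:=I$ and $R_l:=\sqrt{1-\gamma_n}\,(ac)^{-l/2}G_l$ for $l\ge1$. These identities then read $CR_j=\sum_l(J_n)_{jl}R_l$ for all $j\ge0$, where

$$J_n:=\begin{pmatrix}\xi_n&\sqrt{\xi_nc}&&\\\sqrt{\xi_nc}&a+c&\sqrt{ac}&\\&\sqrt{ac}&a+c&\ddots\\&&\ddots&\ddots\end{pmatrix}$$

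acts on square-summable sequences indexed from $0$. Iterating from $R_0=I$ gives, for every polynomial $p$,

$$p(C)=\sum_{l=0}^{\deg p}p(J_n)_{0l}\,R_l.\tag{9}$$

**The measure.** We have $J_n=LL^\top$, where $L$ is lower bidiagonal, with diagonal $(\sqrt{\xi_n},\sqrt a,\sqrt a,\dots)$ and constant subdiagonal $\sqrt c$. Since $\xi_n\ge a$, the triangle inequality gives $(\sqrt a-\sqrt c)\|x\|\le\|L^\top x\|\le2\|x\|$. Thus

$$\operatorname{spec}(J_n)\subset\big[(\sqrt a-\sqrt c)^2,\,4\big],\tag{10}$$

and the left endpoint has a positive limit. The operators $J_n$ converge in norm to the operator $J$ built in the same way from $\gamma,\xi$. Let $\nu$ be the spectral measure of $J$ at $e_0$, so that $\int\varphi\,d\nu=\varphi(J)_{00}$. By (10), it is compactly supported in $(0,4]$.

Let $z_0:=1$ and $z_l:=(1-\gamma_n)^{-1/2}(-\sqrt{c/a})^l$ for $l\ge1$. Direct substitution and a geometric sum give

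$$J_nz=\frac{\xi_n-\gamma_n}{1-\gamma_n}\,e_0,\qquad\|z\|^2=1+\frac{c}{(1-\gamma_n)(a-c)}.$$

Letting $n\to\infty$ and comparing with (2), we obtain

$$\int x^{-1}d\nu=\langle e_0,J^{-1}e_0\rangle=\theta_1,\qquad\int x^{-2}d\nu=\|J^{-1}e_0\|^2=\theta_2.$$

**Convergence.** Each $R_l$ is symmetric, so Lemma A.1 with $u=Vy$ gives $\|\mathbb ER_l\|_2\to0$ for every fixed $l\ge1$. By (9), $\|\mathbb Ep(C)-p(J)_{00}I\|_2\to0$ for every polynomial $p$. The spectra of $C$ and $J$ lie in $[0,4]$, so Weierstrass approximation extends this to continuous functions. ∎

### A.4 Proof of Theorem 4.1

Take $\tau$ from Lemma 4.3, and decrease it if necessary so that $\nu$ is supported in $[\tau,4]$. Then $\mathbb P(\mathcal E_t)\to1$. For $j=1,2$, the function $\varphi_j(x)=\max(x,\tau)^{-j}$ is bounded and continuous, and it equals $x^{-j}$ on $[\tau,4]$. Lemmas 4.3 and 4.2 therefore give, in operator norm,

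$$\mathbb E[C^{-j}\mid C\succeq\tau I]=\mathbb E\,\varphi_j(C)+o(1)=\theta_jI+o(1).$$

Conditional inverse moments of this kind are also used in [3]. Given $\mathcal E_t$, the matrices $C_0,\dots,C_{t-1}$ are still i.i.d. and independent of $\Delta_0$, and each has the law of $C$ given $C\succeq\tau I$. Lemma 3.3 applied to this law completes the proof. ∎

## B Proofs of the auxiliary results

### B.1 Proof of the bound on alternating products (Lemma A.1)

**Entries.** We first show that, for $q\ge2$, every entry of $Vy$ and of $K$ has $L^q$ norm at most $3q/\sqrt n$. Given $P$, an entry of $Vy$ is linear in the signs and has second moment $1/n$, so (5) applies.

For $K$, put $Y:=P(UU^\top-\gamma_nI)P^\top$. This matrix has trace $0$ and squared Frobenius norm at most $n$, and

$$K_{ij}=\sum_{r\ne s}W_{ir}W_{js}Y_{rs}D_{rr}D_{ss}+\sum_rW_{ir}W_{jr}Y_{rr}.$$

Given $P$, the first sum has degree two in the signs and second moment at most $2\|Y\|_F^2/n^2\le2/n$. By (5), its $L^q$ norm is at most $2q/\sqrt n$.

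If $i=j$, the second sum is $\operatorname{tr}(Y)/n=0$. If $i\ne j$, orthogonality of the rows shows that $W_{ir}W_{jr}$ equals $1/n$ for half of the indices and $-1/n$ for the others. Match the two halves into pairs $(r,r')$, so that the sum is $n^{-1}\sum_{(r,r')}(Y_{rr}-Y_{r'r'})$. Each difference has absolute value at most $1$. Swapping each pair independently with probability $1/2$ preserves the law of $P$ and multiplies the differences by independent signs. By (5), the second sum has $L^q$ norm at most $q/\sqrt n$.

**Counting.** Expand the fourth power of

$$u^\top T_lu=\sum_{i_1,\dots,i_l}Z_{i_1i_1}\cdots Z_{i_li_l}\;u_{i_1}K_{i_1i_2}\cdots K_{i_{l-1}i_l}u_{i_l}.$$

Each term has $4l$ indices and contains $4l+4$ entries of $u$ or $K$. The variables $Z_{ii}$ are independent, centered, bounded by $1$ and independent of $(u,K)$. So a term has mean zero if some index value occurs exactly once.

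The remaining index tuples take at most $2l$ distinct values, so there are at most $n^{2l}(2l)^{4l}$ of them. Hölder's inequality with $q=4l+4\le8l$ now gives

$$\mathbb E(u^\top T_lu)^4\le n^{2l}(2l)^{4l}\Big(\frac{24l}{\sqrt n}\Big)^{4l+4}\le(24l)^{12l}\,n^{-2}.\qquad∎$$

### B.2 Proof of the bound on the smallest eigenvalue (Lemma 4.3)

We keep the notation of Appendix A.3 and write $v_i:=V^\top e_i$.

**Step 1: every row has little weight on the low eigenspace.** By (10), there is $\lambda=\lambda(\gamma,\xi)\in(0,1)$ with $\operatorname{spec}(J_n)\subset[2\lambda,4]$ for large $n$. Let the columns of $F$ be an orthonormal basis for the span of the eigenvectors of $C$ with eigenvalue below $\lambda$. Put $\ell:=\max_i\|F^\top v_i\|^2$, with $\ell=0$ if there are no such eigenvectors. We claim that

$$\mathbb E\,\ell=o(1/\log n).\tag{11}$$

Take $k=\lceil\sqrt{\log n}\rceil$ and $p(x)=(1-x/4)^k$. This polynomial is nonnegative and decreasing on $[0,4]$, so $p(\lambda)FF^\top\preceq p(C)$ and $\|p(J_n)\|_2\le p(2\lambda)$. By (9),

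$$\ell\le\Big(\frac{4-2\lambda}{4-\lambda}\Big)^k\sum_{l=0}^k\max_i|v_i^\top R_lv_i|.\tag{12}$$

The terms with $l\le2$ are $O(1)$, because $V$, $K$ and $Z$ have norm at most $1$. Put $w_{i,l}:=(KT_lK)_{ii}$. Since $Vv_i=Ke_i+\gamma_ne_i$, we have, for $l\ge3$,

$$v_i^\top G_lv_i=w_{i,l}+2\gamma_nZ_{ii}\,w_{i,l-1}+\gamma_n^2Z_{ii}^2\,w_{i,l-2}.$$

Lemma A.1 gives, for all $l\ge1$,

$$\mathbb E\max_i|w_{i,l}|\le\Big(\sum_i\mathbb Ew_{i,l}^4\Big)^{1/4}\le(24l)^{3l}n^{-1/4}.$$

As $ac$ is bounded away from zero, the terms of the sum in (12) with $3\le l\le k$ have total expectation at most $e^{O(k\log k)}n^{-1/4}=o(1)$. The factor in front of the sum is $o(1/\log n)$, which proves (11).

**Step 2: a second round of sampling covers that eigenspace.** Let $\xi':=(\gamma+\xi)/2$ and $\eta_n:=(\xi_n-\xi')/(1-\xi')$, which has a positive limit. Realize $B$ as the entrywise maximum of two independent diagonal Bernoulli matrices $B'$ and $B''$, with rates $\xi'$ and $\eta_n$. Apply Step 1 to $C':=V^\top B'V$, and let $\lambda,F,\ell$ now refer to this matrix. If $F$ is empty, then $C\succeq C'\succeq\lambda I$.

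Otherwise, condition on $(V,B')$. The matrices $B''_{ii}F^\top v_iv_i^\top F$ are independent, have norm at most $\ell$, and their means sum to $\eta_nI$. By (6),

$$F^\top V^\top B''VF\succeq\tfrac12\eta_nI\tag{13}$$

except with conditional probability at most $d\,e^{-\eta_n/(8\ell)}$. By (11), $\ell\log n\to0$ in probability. So the probability that $F$ is nonempty and (13) fails tends to zero.

Assume (13). For a unit vector $x$, write $x_1=FF^\top x$, $x_2=x-x_1$ and $\sigma=\|BVx\|$. Then

$$\sigma\ge\|B'Vx\|\ge\sqrt\lambda\,\|x_2\|,\qquad\sigma\ge\|B''Vx\|\ge\sqrt{\eta_n/2}\,\|x_1\|-\|x_2\|.$$

Consequently,

$$1\le\|x_1\|+\|x_2\|\le\sigma\Big(\sqrt{2/\eta_n}\,\big(1+\lambda^{-1/2}\big)+\lambda^{-1/2}\Big).$$

For large $n$, this bounds $x^\top Cx=\sigma^2$ below by a positive constant that depends only on $\gamma$ and $\xi$. ∎
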